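\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,tikz}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{The Uniform Correlation Mixture of Bivariate Normal Densities\\ as the Probability of a Half-Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Brown, George and Zhao showed that integrating the standard bivariate normal density over its correlation gives the normal tail probability at the maximum norm. We prove this by one change of variables. The tail probability is the Gaussian measure of a half-plane. When the half-plane is swept by the tangent rays of a circle, each ray contributes the bivariate normal density at one value of the correlation. The proof needs nothing beyond polar coordinates, and it covers every point, including the diagonals and the origin. It also gives an exact posterior sampler for the correlation, and it extends to all bivariate elliptical densities.

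\medskip
\noindent KEYWORDS: Bivariate Normal Mixture, Craig's Formula, Sweeping Tangents
\end{abstract}

\section{Introduction}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. A jointly normal pair with standard marginals and correlation $\rho\in(-1,1)$ has density
\begin{equation}\label{eq.density}
 f(x_1,x_2|\rho)=\frac{e^{-Q_\rho/2}}{2\pi\sqrt{1-\rho^2}},
 \qquad
 Q_\rho=\frac{x_1^2+x_2^2-2\rho x_1x_2}{1-\rho^2}
 =x_2^2+\frac{(x_1-\rho x_2)^2}{1-\rho^2}.
\end{equation}
\citet{zhang} proved that the average of these densities over $\rho$ is $\frac12\big(1-\Phi(\|\x\|_\infty)\big)$, where $\|\x\|_\infty=\max\{|x_1|,|x_2|\}$. They split the integral at the minimum of $Q_\rho$, invert $Q_\rho$ on each piece, recombine the pieces through an identity between nested radicals, and finish with a tabulated Laplace transform. The origin is treated separately.

The shortest earlier route that we know goes through the identity of \citet{plackett} for the derivative in $\rho$ of the bivariate normal distribution function. In this way the result is implicit in equations (2.7) and (2.9) of \citet{meyer}. We compare that route with ours in Section~3.

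In this paper we start from the answer, regard it as the probability of a half-plane, and compute that probability in coordinates adapted to $\x$. Two ideas are borrowed. Computing a normal tail as a planar integral in polar coordinates is the method behind the formula of \citet{craig}, which is the case $x_2=0$ of the theorem. The fact that the tangent rays of a curve sweep out area just as rays from a point do is Mamikon's principle of sweeping tangents \citep{apostol}; we verify the case we need. Our contribution is to replace Craig's rays from the origin by tangent rays of a circle. We have not seen this argument elsewhere.

\section{The Mixture Integral as the Probability of a Half-Plane}

The result to be proved is Theorem~2.1 of \citet{zhang}:

\begin{thm}\label{thm.main}
For every $\x=(x_1,x_2)\in\mathbb{R}^2$,
\begin{equation}\label{eq.main}
 \int_{-1}^1\frac12 f(x_1,x_2|\rho)\,d\rho=\frac12\big(1-\Phi(\|\x\|_\infty)\big).
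\end{equation}
\end{thm}

Appendix~A contains the whole proof, and Figure~1 shows the idea. Suppose that $x_1\ge x_2\ge0$. The clockwise tangent rays of the circle of radius $x_2$ cover its exterior exactly once. They therefore divide up the half-plane $H=\{(u,v):u>x_1\}$, whose standard Gaussian measure is $1-\Phi(x_1)$. The ray that leaves the circle at angle $\theta\in(0,\pi)$ receives the share $f(x_1,x_2|\rho)\,|d\rho|$, where $\rho=\cos\theta$. This explains the square contours: the larger coordinate determines the half-plane, and the smaller one only determines how it is divided.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
 \clip (-2.4,-2.1) rectangle (4.4,2.8);
 \fill[gray!18] (1.6,-2.1) rectangle (4.4,2.8);
 \foreach \a in {10,30,...,350}{\draw[gray!60] (\a:1) -- ++({\a-90}:7);}
 \draw[thick] (0,0) circle (1);
 \draw[thick] (1.6,-2.1) -- (1.6,2.8);
 \draw[dashed] (0,0) -- (1.6,0) node[right] {$(x_1,0)$};
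 \draw (0,0) -- node[left] {$x_2$} (110:1);
 \draw (0.25,0) arc (0:110:0.25);
 \node at (50:0.45) {$\theta$};
 \draw[very thick,->] (110:1) -- ++(20:4.6);
 \fill (1.6,1.647) circle (1.8pt);
 \node at (0.55,1.6) {$\tau(\theta)$};
 \node at (3.7,-1.2) {$H$};
\end{tikzpicture}
\caption{Tangent rays sweeping the half-plane $H$. The ray at angle $\theta$ enters $H$ after a distance $\tau(\theta)$, at a point whose squared norm is $Q_{\cos\theta}$.}
\end{figure}

The picture also has a Bayesian use. Under a uniform prior, the posterior density of $\rho$ given one observation $\x$ is proportional to $f(x_1,x_2|\rho)$. By \eqref{eq.chain}, this is the law of $\cos\theta$ at a standard normal point $(U,V)$ conditioned on $U>x_1$. Solving \eqref{eq.coord} for $\cos\theta$ shows that, for $x_1\ge x_2\ge0$,
\begin{equation}
 \frac{x_2U-V\sqrt{U^2+V^2-x_2^2}}{U^2+V^2}
\end{equation}
is an exact draw from the posterior.

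\section{Connection to Earlier Identities and to Elliptical Distributions}

Let $F(x_1,x_2|\rho)$ be the distribution function of \eqref{eq.density}. The identity of \citet{plackett} states that $\partial F/\partial\rho=f$. For $x_1\ge x_2\ge0$, the limits of $F$ as $\rho\to1$ and $\rho\to-1$ are $\Phi(x_2)$ and $\Phi(x_1)+\Phi(x_2)-1$, and subtracting them gives \eqref{eq.main}. This is brief because the quoted identity already supplies the antiderivative of the integrand. To make it self-contained in the usual way, one verifies the equation $\partial f/\partial\rho=\partial^2f/\partial x_1\partial x_2$, justifies differentiation under an integral over an unbounded quadrant, and proves convergence to the two singular laws at $\rho=\pm1$. Appendix~A needs none of these steps, and the only integral it evaluates is that of $te^{-t^2/2}$.

The theorem also appears in another form in communications theory. Putting $x_1=a+b$, $x_2=a-b$ and $\rho=\cos2\psi$, with $a,b\ge0$, turns \eqref{eq.main} into
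\begin{equation}
 1-\Phi(a+b)=\frac1\pi\int_0^{\pi/2}\exp\left\{-\frac{a^2}{2\cos^2\psi}-\frac{b^2}{2\sin^2\psi}\right\}d\psi.
\end{equation}
This is the extension of Craig's formula due to \citet{behnad}. We know that paper only through its formula, and have not compared its derivation with ours.

The differential equation behind Plackett's identity is a property of the normal family, whereas Figure~1 rests only on rotational symmetry. The square contours therefore persist for every elliptical family.

\begin{prop}\label{prop.ell}
For every Borel function $g:[0,\infty)\to[0,\infty)$ and every $\x\in\mathbb{R}^2$,
\begin{equation}\label{eq.ell}
 \int_{-1}^1\frac{g(Q_\rho)}{\sqrt{1-\rho^2}}\,d\rho
 =\int_0^\pi g\left(\frac{\|\x\|_\infty^2}{\sin^2\theta}\right)d\theta.
\end{equation}
\end{prop}

We prove this in Appendix~B. It is not used in the proof of Theorem~\ref{thm.main}.

\section{Discussion: Is the Identity Special to the Plane?}

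We have obtained the uniform correlation mixture from a single change of variables in the plane. \citet{zhang} ask whether, in dimension $p$, the uniform mixture over correlation matrices is the law of $X_i=YU_i$, $i=1,\ldots,p$, where $Y\sim\chi_3$, the $U_i$ are uniform on $[-1,1]$, and all are independent. A fourth moment rules this out for $p\ge3$. An off-diagonal entry of a uniform correlation matrix has the $\mathrm{Beta}(p/2,p/2)$ law rescaled to $(-1,1)$ \citep{joe}, with second moment $1/(p+1)$. The mixture thus has $E(X_1^2X_2^2)=1+2/(p+1)$, while the product construction gives $E(Y^4)/9=5/3$. These agree only for $p=2$, so a higher-dimensional version of Figure~1 would have to produce a different prior.

\appendix
\section{Proof of Theorem~2.1}

Both sides of \eqref{eq.main} are unchanged when $x_1$ and $x_2$ are exchanged, or when one of them changes sign (replace $\rho$ by $-\rho$). We may therefore assume that $x_1\ge x_2\ge0$. We introduce coordinates, describe the half-plane $H=\{(u,v):u>x_1\}$ in them, and integrate.

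\medskip
\noindent\textbf{Step 1}. For $t>0$ and $0\le\theta<2\pi$, rotate the point $(x_2,-t)$ about the origin through the angle $\theta$, obtaining
\begin{equation}\label{eq.coord}
 (u,v)=(x_2\cos\theta+t\sin\theta,\ x_2\sin\theta-t\cos\theta).
\end{equation}
The polar radius $r$ of this point satisfies $r^2=x_2^2+t^2$, and its polar angle is $\theta$ plus a shift that depends only on $t$. Hence \eqref{eq.coord} covers the region $r>x_2$ exactly once, with area element $r\,dr\,d\theta=t\,dt\,d\theta$.

\medskip
\noindent\textbf{Step 2}. Since $x_1\ge x_2$, this region contains $H$. The condition $u>x_1$ reads $t\sin\theta>x_1-x_2\cos\theta$, and the right side is nonnegative. So $H$ is given by
\begin{equation}\label{eq.H}
 0<\theta<\pi,\qquad t>\tau(\theta):=\frac{x_1-x_2\cos\theta}{\sin\theta}\ge0.
\end{equation}

\medskip
\noindent\textbf{Step 3}. By \eqref{eq.density}, $x_2^2+\tau(\theta)^2=Q_{\cos\theta}$. Integrating $\phi(u)\phi(v)$ over $H$ and then setting $\rho=\cos\theta$ gives
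\begin{equation}\label{eq.chain}
\begin{split}
 1-\Phi(x_1)
 &=\frac1{2\pi}\int_0^\pi\!\int_{\tau(\theta)}^\infty e^{-(x_2^2+t^2)/2}\,t\,dt\,d\theta\\
 &=\frac1{2\pi}\int_0^\pi e^{-Q_{\cos\theta}/2}\,d\theta
 =\int_{-1}^1 f(x_1,x_2|\rho)\,d\rho.
\end{split}
\end{equation}
Dividing by $2$ proves the theorem. \hfill$\square$

\section{Proof of Proposition~3.1}

As before, assume that $x_1\ge x_2\ge0$. The left side of \eqref{eq.ell} equals $\int_0^\pi g(Q_{\cos\theta})\,d\theta$, and the right side is this same integral at $x_2=0$. It is therefore enough to show that, for each $r>0$, the Lebesgue measure of
\[
 A_r=\{\theta\in(0,\pi):Q_{\cos\theta}<r^2\}
\]
does not depend on $x_2\in[0,x_1]$.

Exchanging $x_1$ and $x_2$ in \eqref{eq.density} shows that $Q_\rho\ge x_1^2$, so $A_r$ is empty for $r\le x_1$. For $r>x_1$, fix $t=\sqrt{r^2-x_2^2}$. By \eqref{eq.H}, $\theta\in A_r$ exactly when the point \eqref{eq.coord} lies in $H$. As $\theta$ runs over $[0,2\pi)$, this point goes once around the circle of radius $r$ at unit angular speed. Thus $A_r$ has measure $2\arccos(x_1/r)$, which does not involve $x_2$. \hfill$\square$

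\end{document}
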